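# Minimax Rates of One-Stage Nested Estimation for Portfolios with Independent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the probability of a large loss for a portfolio made of $l$ independent groups, each valued by simulation. Each group's loss has a bounded density, and its simulated payoff has a bounded conditional second moment. We allow any one-stage procedure, meaning one that fixes its $\Gamma$ inner-level sampling points before seeing a payoff. For fixed $l$ and sufficiently large bounds, the minimax mean squared error is of order $\Gamma^{-2/3}$ for one group, $\Gamma^{-4/5}$ for two, $\Gamma^{-1}\log^2\Gamma$ for three, and $\Gamma^{-1}\log\Gamma$ for four or more. The upper bounds need no smoothness and do not depend on the number of risk factors. The lower bounds persist when the pricing functions have $s$ bounded derivatives, provided that each group has at least $s+2$ risk factors. The exponents are unchanged if the independence and the bounds hold only conditionally on common risk factors.

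**Keywords:** nested estimation; minimax lower bound; portfolio decomposition

## 1. Introduction

A portfolio's loss is a sum of losses of its parts, and each part is usually a conditional expectation that has to be estimated by simulation. We consider the estimation of

$$\alpha=\Pr\Big\{\sum_{i=1}^l m_i(X^i)\ge 0\Big\},\qquad m_i(x)=\mathrm E[Y^i\mid X^i=x],\tag{1}$$

where $X^i$ is the vector of risk factors of group $i$ and $Y^i$ is its simulated loss. A nonzero threshold can be absorbed into $Y^1$.

Hong et al. (2017) study kernel smoothing for this problem. For a single group with $d$ risk factors and a thrice differentiable pricing function, they report, under further regularity conditions, a mean squared error (MSE) of order $\Gamma^{-\min(1,4/(d+2))}$, where $\Gamma$ is the sampling budget. For $d\ge5$ this is slower than the $\Gamma^{-2/3}$ rate of standard nested simulation (Gordy and Juneja 2010). Their remedy is to decompose the portfolio and smooth each group separately, so that only the largest group dimension, the *effective dimension*, should matter. They support this technique numerically, on a portfolio with four independent groups of assets.

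Later work has obtained faster rates from additional structure. Wang et al. (2024) and Liu et al. (2023) exploit high smoothness of the pricing function, and Zhang et al. (2022) use known likelihood ratios between scenarios. Nonadaptive multilevel methods reach $\Gamma^{-4/5}$ under the smooth-density conditions of Gordy and Juneja (Giles and Haji-Ali 2019a), and do better under higher-order bias expansions (Lemaire and Pagès 2017). By letting observed payoffs determine the inner sample sizes, as in Broadie et al. (2011), Giles and Haji-Ali (2019a) reach $\Gamma^{-1}\log^2\Gamma$. Giles and Haji-Ali (2019b) use the additive structure to remove the dependence of the cost on the number of instruments.

These results leave two questions about decomposition:

1. How much can be gained from observing the groups separately, if their dimensions are not small?
2. What limits every procedure that, like kernel smoothing, chooses its samples in advance?

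We answer both for independent groups with bounded loss densities and bounded conditional second moments. The answer is the rate

$$r_l(\Gamma)=\begin{cases}\Gamma^{-2/3},&l=1,\\ \Gamma^{-4/5},&l=2,\\ \Gamma^{-1}\log^2\Gamma,&l=3,\\ \Gamma^{-1}\log\Gamma,&l\ge4.\end{cases}\tag{2}$$

For the first question, we construct an estimator with MSE $O(r_l(\Gamma))$ in every dimension, even for discontinuous pricing functions. Decomposition therefore has a benefit unrelated to dimension reduction. With four groups, the bound is one logarithm below the adaptive bound of Giles and Haji-Ali (2019a), although their result does not require independence.

For the second question, we show that no one-stage procedure improves on (2) in the worst case, even by part of a logarithm. This remains true with Gaussian noise, uniform risk factors and $s$ bounded derivatives, as long as $d\ge s+2$. For the three derivatives assumed by Hong et al. (2017), this is the range $d\ge5$ in which their estimator falls behind nested simulation. Throughout that range, the minimax rate is determined by the number of independent groups and not by the effective dimension.

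The exponent for $l=1$ is familiar, and we include it as a baseline. The contribution is the result for $l\ge2$. The closest lower bounds we know are those of Wang et al. (2022) and Nguyen (2027), who compare preassigned and adaptive sampling for a single population of conditional means. Nguyen also uses the fact that a given replication count is informative at only a limited range of scales, which we need for $l=3$.

Several of our tools are borrowed. The estimator combines Poisson product estimators (Bhanot and Kennedy 1985, Beskos et al. 2006), product-form estimation (Kuntz et al. 2022), and medians of means (Nemirovsky and Yudin 1983). Discarding small Fourier coefficients of a sum of independent variables appears in Diakonikolas et al. (2016). The lower bounds use the chi-square method for mixtures (Ingster and Suslina 2003), Riesz products (Zygmund 1959), and a variant of the construction of Whitney (1935).

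Section 2 introduces the model and the estimator, and Section 3 bounds its MSE. Section 4 establishes the lower bounds. Section 5 treats common risk factors, and Section 6 concludes. Proofs of the lemmas are in the appendix.

## 2. A Fourier Approach

### 2.1. Background

A model specifies, for each group, the law of $X^i$ and the law of $Y^i$ given $X^i=x$.

**Assumption 1.** *The vectors $X^1,\dots,X^l$ are independent. For each $i$, we have $\mathrm E[(Y^i)^2\mid X^i=x]\le A^2$ for all $x$, and $m_i(X^i)$ has a density bounded by $A$.*

Let $\mathcal M_l(A)$ be the class of these models. Risk factors within a group may be arbitrarily many and arbitrarily dependent. The lower bounds will hold on the subclass $\mathcal M_l^{s,d}(A)$ of models that also satisfy the following.

**Assumption 2.** *Each $X^i$ is uniform on $[0,1]^d$, and $Y^i$ is $m_i(X^i)$ plus independent standard normal noise. Each $m_i$ has continuous partial derivatives up to order $s$, all bounded by $A$.*

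A *one-stage procedure* with budget $\Gamma$ first chooses a list of at most $\Gamma$ pairs $(i,x)$, which we call its *design*. The design may depend on outer-level samples, which are free, and on auxiliary randomness. Its points are arbitrary and may be repeated. For each entry, the procedure receives an independent sample of $Y^i$ given $X^i=x$. It then returns any function of what it has seen.

Sampling the whole portfolio once costs $l$. The definition covers kernel and nearest-neighbor smoothing, with or without decomposition and cross-validation. It also covers regression, standard nested simulation and nonadaptive multilevel methods. It excludes adaptive sampling, likelihood ratios and common random numbers across scenarios.

Throughout, $\iota=\sqrt{-1}$ and $\Gamma$ is large. The positive constants $c$ and $C$ depend only on $l$, $A$ and $s$, and $a\asymp b$ means $cb\le a\le Cb$.

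### 2.2. A Product Estimator

Dividing all payoffs by $lA$ does not change $\alpha$. In this subsection and in Section 3, we may therefore assume that $\mathrm E[(Y^i)^2\mid X^i]\le l^{-2}$ and that the densities are bounded by $A'=lA^2$. The total loss $S=\sum_i m_i(X^i)$ then lies in $[-1,1]$ and has a density bounded by $A'$.

For integers $k$, let $\phi_i(k)=\mathrm E\,e^{\iota k m_i(X^i)}$ and $\Phi(k)=\max_i|\phi_i(k)|$. Parseval's identity gives

$$\sum_k\Phi(k)^2\le 2\pi lA'.\tag{3}$$

Let $g$ be the $2\pi$-periodic function equal to $1_{[0,\pi)}$ on $[-\pi,\pi)$, so that $\alpha=\mathrm E\,g(S)$. Jackson's theorem (DeVore and Lorentz 1993, Chapter 7) states that a periodic function can be approximated in $L^1$ by trigonometric polynomials of degree $n$ to within a constant times its $L^1$ modulus of continuity at $1/n$. Hence, for each $J\ge1$, there is a polynomial $\sum_{|k|<2^J}a_ke^{\iota ky}$ within $C2^{-J}$ of $g$ in $L^1$. Comparing its coefficients with those of $g$, and using the density bound, we obtain

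$$|a_k|\le \frac C{|k|}\ \ (k\ne0),\qquad |\alpha-\alpha_J|\le C2^{-J},\qquad\text{where }\ \alpha_J=\sum_{|k|<2^J}a_k\prod_{i=1}^l\phi_i(k).\tag{4}$$

We estimate the $\phi_i(k)$ separately on the bands $\mathcal K_j=\{k:2^{j-1}\le|k|<2^j\}$, $1\le j\le J$. For group $i$ and band $j$, draw a scenario $X^i$, an independent Poisson count $N$ with mean $4^j$, and inner samples $Y_1,\dots,Y_N$ at that scenario. Set

$$W(k)=\prod_{r=1}^N\big(1+\iota k4^{-j}Y_r\big),\qquad k\in\mathcal K_j.$$

**Lemma 2.1.** *For $k\in\mathcal K_j$, we have $\mathrm E\,W(k)=\phi_i(k)$ and $\mathrm E|W(k)|^2\le e$. For any complex numbers $c_k$,*

$$\mathrm E\Big|\sum_{k\in\mathcal K_j}c_kW(k)\Big|^2\le C\sum_{k\in\mathcal K_j}|c_k|^2 .$$

Thus the errors at different frequencies behave as if they were orthogonal, although they come from the same samples.

Let $\hat\phi_i(k)$ be the average of

$$M_j=\Big\lfloor \frac{\Gamma\,4^{-j}}{20\,l}\Big(\frac1J+2^{-(J-j)/2}\Big)\Big\rfloor$$

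independent copies of $W(k)$, with independent samples for different groups and bands. Our choices of $J$ will make $M_j\ge1$. The expected cost $n_j=4^jM_j$ of a band then satisfies

$$n_j\ge c\,\Gamma\max\{1/J,\ 2^{-(J-j)/2}\}.\tag{5}$$

Define

$$T=a_0+\sum_{k\in\mathcal S}a_k\prod_{i=1}^l\hat\phi_i(k),$$

and let $\hat\alpha$ be the real part of $T$ projected onto $[0,1]$. For $l\le2$, the set $\mathcal S$ is the union of all the bands.

For $l\ge3$, we select $\mathcal S$ with a second, independent sample of the same size. Put $R=\lceil32\log\Gamma\rceil$, and split the $M_j$ copies in the second sample into $R$ blocks of size $\lfloor M_j/R\rfloor$. Let $\tilde\phi_i(k)$ be a median of the moduli of the block averages. A frequency $k\in\mathcal K_j$ belongs to $\mathcal S$ if

$$\max_i\tilde\phi_i(k)\ge2\tau_j,\qquad \tau_j=5\sqrt{R/M_j}.$$

This selection affects only which terms are summed, so the procedure is one-stage.

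The total number of inner samples is Poisson with mean at most $\Gamma/2$. We draw all the counts first and return $1/2$ if their sum exceeds $\Gamma$. This enforces the budget and adds at most $e^{-\Gamma/6}$ to the MSE, so we ignore it below.

## 3. Asymptotic Properties

### 3.1. Analysis for One and Two Groups

Here $\mathrm E\,T=\alpha_J$, and the bands contribute independent errors. Write $\xi_i=\hat\phi_i-\phi_i$, and note that $\sum_{k\in\mathcal K_j}|a_k|^2\le C2^{-j}$.

For $l=1$, Lemma 2.1 and (5) give

$$\mathrm E|T-\alpha_J|^2\le C\sum_j\frac{2^{-j}}{M_j}=C\sum_j\frac{2^j}{n_j}\le \frac{C2^J}{\Gamma}.$$

By (4), the choice $2^J\asymp\Gamma^{1/3}$ yields an MSE of $O(\Gamma^{-2/3})$.

For $l=2$, the error at frequency $k$ is $a_k(\xi_1\phi_2+\phi_1\xi_2+\xi_1\xi_2)$. By Lemma 2.1 and (3), each of the first two terms, summed over $\mathcal K_j$, has second moment at most $C4^{-j}/M_j$. For the third, condition on $\xi_2$, apply Lemma 2.1, and use $\mathrm E|\xi_2(k)|^2\le e/M_j$. This gives the bound $C2^{-j}/M_j^2$. Therefore

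$$\mathrm E|T-\alpha_J|^2\le C\sum_j\Big(\frac1{n_j}+\frac{2^{3j}}{n_j^2}\Big)\le C\Big(\frac{J^2}\Gamma+\frac{2^{3J}}{\Gamma^2}\Big).$$

The choice $2^J\asymp\Gamma^{2/5}$ yields an MSE of $O(\Gamma^{-4/5})$.

### 3.2. Analysis for Three or More Groups

Let $J$ be the largest integer with $4^J\le\Gamma/(20lR)$. Then $M_j\ge R$ for all $j$, and the truncation error in (4) is $O(\sqrt{\log\Gamma/\Gamma})$.

By Chebyshev's inequality, a block average is farther than $\tau_j$ from $\phi_i(k)$ with probability at most $2e/25<1/4$. Hoeffding's inequality then shows that $|\tilde\phi_i(k)-|\phi_i(k)||\le\tau_j$ except with probability $e^{-R/8}\le\Gamma^{-4}$. Failure for some $i$ and $k$ contributes $O(\Gamma^{-3})$ to the MSE, because $\hat\alpha\in[0,1]$. We condition on a second sample with no failure. For $k\in\mathcal K_j$,

$$k\in\mathcal S\ \Rightarrow\ \Phi(k)\ge\tau_j,\qquad k\notin\mathcal S\ \Rightarrow\ \Phi(k)\le3\tau_j.$$

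Consider first the retained frequencies. There $e/M_j\le\Phi(k)^2\le1$, so independence across groups gives

$$\mathrm E\Big|\prod_i\hat\phi_i(k)-\prod_i\phi_i(k)\Big|^2\le\frac{le}{M_j}\Big(\Phi(k)^2+\frac e{M_j}\Big)^{l-1}\le \frac{C\Phi(k)^4}{M_j}.$$

By Minkowski's inequality, (3) and (5), their total root mean squared error is at most

$$C\sum_j\sum_{k\in\mathcal K_j}\frac{\Phi(k)^2}{2^j\sqrt{M_j}}\le C\max_jn_j^{-1/2}\le C\sqrt{\log\Gamma/\Gamma}.$$

The discarded frequencies contribute at most $\sum_{k\notin\mathcal S}|a_k|\Phi(k)^l$, where the sum is over $0<|k|<2^J$. By (3) and (5), this is at most

$$C\max_j2^{-j}\tau_j\le C\max_j\sqrt{\frac{\log\Gamma}{n_j}}\le\frac{C\log\Gamma}{\sqrt\Gamma}\qquad\text{if }l=3,$$

$$C\max_j2^{-j}\tau_j^2\le C\max_j\frac{2^j\log\Gamma}{n_j}\le \frac{C2^J\log\Gamma}{\Gamma}\le C\sqrt{\frac{\log\Gamma}{\Gamma}}\qquad\text{if }l\ge4.$$

We have proved the following theorem.

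**Theorem 3.1.** *For every $l\ge1$ and $A>0$, the one-stage estimator $\hat\alpha$ satisfies $\mathrm E(\hat\alpha-\alpha)^2\le Cr_l(\Gamma)$ for all large $\Gamma$, uniformly over $\mathcal M_l(A)$.*

## 4. Lower Bounds

We build portfolios in which each group's loss is resolved into bins of width $b$. We then alter the losses by at most $b$, in a pattern that depends on the bin. The patterns change $\alpha$ when they line up across all $l$ groups, and the task is to hide this alignment from the procedure.

### 4.1. A Family of Smooth Portfolios

Fix $s\ge1$ and $d\ge s+2$, and put $D=s+1$. Our functions depend only on the first $D$ coordinates of $x$, denoted by $x'$, and the next coordinate, denoted by $t$.

Call $[0,1]^D$ the cube of generation 0. To obtain generation $n$, bisect every edge of each cube of generation $n-1$. Then shrink each resulting subcube about its center by the factor $1-(n+1)^{-2}$. Generation $n$ has $2^{Dn}$ cubes of side $2^{-n}(n+2)/(2n+2)$, and their total volume $\lambda_n$ is at least $2^{-D}$. Number them from 0 so that the children of cube $u$ are $2^Du,\dots,2^Du+2^D-1$.

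**Lemma 4.1.** *For each $n$, there is a smooth function $h_n:[0,1]^d\to[0,1]$ with $h_n(x)=2^{-Dn}(u+t)$ whenever $x'$ lies in cube $u$ of generation $n$. Its partial derivatives up to order $s$ are bounded uniformly in $n$. For uniform $X$, the density of $h_n(X)$ is at most $2^D+1$.*

Choose an integer $p\ge1$ and $L\in\{1,2^p\}$, and set

$$\beta=2^{-sDp},\qquad b=\beta/L,\qquad B=1/b,\qquad H=2^{Dp}.$$

We call the cubes of generation $sp$ *plateaus* and those of generation $Dp$ *cells*. There are $1/\beta$ plateaus, each containing $H$ cells. Every group has its own copy of them.

A cell $Q$ in plateau $u_Q$ carries a *label* $v_Q\in\{0,\dots,L-1\}$ and a *sign* $\sigma_Q\in\{-1,0,1\}$. Its *bin* is $z_Q=Lu_Q+v_Q\in\{0,\dots,B-1\}$.

Fix smooth functions $\eta$ and $\psi$ with values in $[0,1]$ and supports in $(0,1)^D$, such that $\psi\not\equiv0$ and $\eta=1$ on the support of $\psi$. Let $\eta_Q$ and $\psi_Q$ be their rescalings to $Q$. Summing over the cells of group $i$, define

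$$\bar h_i(x)=h_{sp}(x)+\sum_Q\Big[\eta_Q(x')\{b(z_Q+t)-\beta(u_Q+t)\}+b\,\sigma_Q\psi_Q(x')\Big].\tag{6}$$

The pricing functions are $m_1=\bar h_1-b(z_0+y^*)$ and $m_i=\bar h_i$ for $i\ge2$. Here $z_0$ is an integer in $[B/2,B)$, and $y^*\in[-l,2l]$ is a constant fixed in Section A.4. Risk factors and noise are as in Assumption 2.

Call the labels *balanced* if no label appears more than $2H/L$ times in any plateau. This is automatic when $L=1$.

**Lemma 4.2.** *There is $A_0=A_0(s,l)$ such that, for balanced labels and arbitrary signs, this model belongs to $\mathcal M_l^{s,d}(A_0)$.*

### 4.2. Reduction to Testing

A *prior* is specified by random functions $\mu_1,\dots,\mu_l:\{0,\dots,B-1\}\to[-1,1]$. Given these functions, the cells are independent. Each label is uniform, and in group $i$,

$$\Pr\{\sigma_Q=0\mid v_Q\}=\frac{1+\mu_i(z_Q)}2,\qquad\Pr\{\sigma_Q=1\mid v_Q\}=\Pr\{\sigma_Q=-1\mid v_Q\}=\frac{1-\mu_i(z_Q)}4.$$

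A prior is *null* if $\mathrm E\prod_{i\in\mathcal A}\mu_i(z_i)=0$ for all bins $z_i$ and all nonempty $\mathcal A\subseteq\{1,\dots,l\}$. It is *aligned with strength $\rho>0$* if the same holds for all nonempty proper subsets, while

$$\mathrm E\prod_{i=1}^l\mu_i(z_i)=\rho\,1\{z_1+\dots+z_l\equiv z_0\ (\mathrm{mod}\ q)\}$$

for some integer $q>3l$.

We reveal the labels to the procedure after it has chosen its design. The *data* consist of its own randomness, the labels and the inner samples. We write TV for total variation distance.

**Lemma 4.3.** *Suppose that a one-stage procedure has MSE at most $\mathcal R$ throughout $\mathcal M_l^{s,d}(A_0)$. Let $P_0$ and $P_1$ be the laws of the data under a null prior and under a prior aligned with strength $\rho$. Then*

$$\sqrt{\mathcal R}\ \ge\ b\,\{c_0\rho-C_0\,\mathrm{TV}(P_0,P_1)\}-2\epsilon,$$

*where $c_0,C_0>0$ depend only on $s$ and $l$. Here $\epsilon=0$ if $L=1$, and $\epsilon=lBe^{-H/(3L)}$ otherwise.*

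The design has the same law under every model considered here. Hence $\mathrm{TV}(P_0,P_1)$ is the average of the corresponding distances given the procedure's randomness. Fix that randomness, and let $N_Q$ be the number of design entries that fall in cell $Q$ of its group. Let $P_*$ be the law of the data when all $\mu_i$ vanish.

**Lemma 4.4.** *Given $\mu_1,\dots,\mu_l$, the likelihood ratio of the data with respect to $P_*$ is*

$$\prod_i\prod_{Q\text{ in group }i}\big(1+\mu_i(z_Q)\Delta_Q\big).$$

*Under $P_*$, the variables $\Delta_Q$ and the labels are all independent. Moreover, $|\Delta_Q|\le1$, $\mathrm E_*\Delta_Q=0$, and*

$$w_Q:=\mathrm E_*\Delta_Q^2\le\min\{1,N_Q^2b^4\}\le N_Qb^2.\tag{7}$$

*The weights $w_Q$ do not depend on $z_0$.*

The total information $I=\sum_Qw_Q$ is thus at most $\Gamma b^2$. We will use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. It implies that $\mathrm{TV}\le\sqrt y$ whenever $1+\chi^2\le e^y$.

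### 4.3. Analysis for One and Two Groups

Take $L=1$ and $q=B$. Let $I_{i,z}$ be the sum of $w_Q$ over the cells of group $i$ in bin $z$.

For $l=1$, compare $\mu_1=0$ with $\mu_1(z)=1\{z=z_0\}$, which is aligned with strength 1. By Lemma 4.4, $1+\chi^2\le\exp(I_{1,z_0})$. Averaging over the $B/2$ choices of $z_0$, we find one with $\mathrm E\,I_{1,z_0}\le2\Gamma b^3$. Jensen's inequality gives $\mathrm{TV}(P_0,P_1)\le(2\Gamma b^3)^{1/2}$. Choose the smallest $p$ for which this is at most $c_0/(2C_0)$. Then $b\asymp\Gamma^{-1/3}$, and Lemma 4.3 gives $\mathcal R\ge c\Gamma^{-2/3}$.

For $l=2$, let all the $\mu_i(z)$ be independent uniform signs under the null prior. For the aligned prior, keep $\mu_1$ and put $\mu_2(z)=\mu_1(z_0-z)$, with indices modulo $B$. Again the strength is 1.

Let $f_\pm=\prod(1\pm\Delta_Q)$, with the product over the cells of group $i$ in bin $z$, and let $\Theta_{i,z}=(f_+-f_-)/(f_++f_-)$. Under $P_0$, the $\Theta_{i,z}$ are independent and centered, and

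$$\frac{dP_1}{dP_0}=\prod_z\big(1+\Theta_{1,z}\Theta_{2,z_0-z}\big).$$

Their second moments satisfy

$$\mathrm E_0\Theta_{i,z}^2=\mathrm E_*\frac{(f_+-f_-)^2}{2(f_++f_-)}\le \mathrm E_*\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-2\prod\mathrm E_*\sqrt{1-\Delta_Q^2}\le2I_{i,z}.$$

It follows that $1+\chi^2\le\exp(4\sum_zI_{1,z}I_{2,z_0-z})$. The average of the exponent over $z_0$ is at most $8\Gamma^2b^5$. Arguing as before, we may take $b\asymp\Gamma^{-2/5}$ and conclude that $\mathcal R\ge c\Gamma^{-4/5}$.

### 4.4. Analysis for Three or More Groups

Now take $L=q=2^p$ and $z_0=B/2$, which is a multiple of $L$. Then $b=b_p:=2^{-\gamma p}$ with $\gamma=sD+1$. Since $H/L\ge2^p$, the term $\epsilon$ is smaller than every power of $b$ as $p\to\infty$. The null prior is $\mu_1=\dots=\mu_l=0$.

The aligned prior hides $K$ frequencies that the groups share. Independently for $a=1,\dots,K$, draw $k_a$ uniformly from $\{0,\dots,L-1\}$. Independently of the frequencies and for each $a$, draw phases $\varphi_{a,1},\dots,\varphi_{a,l}$ uniformly, subject to their sum being $0$ modulo $2\pi$. For $\theta>0$ with $K\theta^2\le1$, put

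$$\mu_i(z)=\frac14\,\mathrm{Im}\prod_{a=1}^K\Big(1+\iota\theta\cos\big(2\pi k_az/L+\varphi_{a,i}\big)\Big).\tag{8}$$

The product has modulus at most $e^{1/2}$, so $|\mu_i|\le1/2$. The product form keeps $\mu_i$ bounded even when $K$ is large, whereas a plain sum of the cosines could reach $K\theta$.

**Lemma 4.5.** *Suppose that $L>3l$.*

*(a) If $K=\theta=1$, the prior (8) is aligned with strength $2^{1-3l}$. If $l=3$, it is aligned with strength $\frac1{64}\mathrm{Im}(1+\iota\theta^3/4)^K$.*

*(b) For every design with $\theta^2I\le\frac1{20}\log L$, we have $\mathrm{TV}(P_0,P_1)\le KL^{-1/5}$.*

For $l\ge4$, take $K=\theta=1$ and the smallest $p$ with $\Gamma b_p^2\le\frac1{20}\log 2^p$. Then $p\asymp\log\Gamma$ and $b_p^2\asymp\log\Gamma/\Gamma$. The total variation distance tends to zero, so Lemma 4.3 gives $\mathcal R\ge c\,\Gamma^{-1}\log\Gamma$.

For $l=3$, we gain another logarithm by finding a scale that the design neglects. Write $I_p$ for the total information at index $p$. For a design entry $r$ lying in a cell $Q$ at index $p$, put $t_{r,p}=N_Qb_p^2$. By (7),

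$$I_p/b_p^2\le\sum_r\min\{t_{r,p},1/t_{r,p}\},$$

where the sum is over the entries that lie in a cell. The cells at successive indices are nested, so $t_{r,p+1}\le t_{r,p}/4$ whenever the former is defined. Each entry therefore contributes at most 3 to the sum over $p$, and

$$\sum_pI_p/b_p^2\le3\Gamma.\tag{9}$$

Let $\mathcal P$ be the set of $p$ with $2^{p/20}\le\Gamma b_p^2\le2^{p/10}$. Its size and all its elements are of order $\log\Gamma$. By (9) and Markov's inequality, there is $p\in\mathcal P$ such that, with probability at least $1/2$,

$$I_p\le\bar I:=6\Gamma b_p^2/|\mathcal P|.$$

Condition the procedure's randomness on this event. The result is a one-stage procedure with MSE at most $2\mathcal R$ on $\mathcal M_3^{s,d}(A_0)$. Set

$$\theta^2=\frac{\log L}{20\bar I}\asymp\frac{\log^2\Gamma}{\Gamma b_p^2},\qquad K=\lfloor\theta^{-2}\rfloor.$$

By the definition of $\mathcal P$, we have $L^{-1/10}\le\theta^2\le1$ for large $\Gamma$. Lemma 4.5 then gives

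$$\rho\ge\tfrac1{64}\sin\big(K\arctan(\theta^3/4)\big)\ge c\theta,\qquad \mathrm{TV}(P_0,P_1)\le L^{-1/10}\le\theta L^{-1/20}.$$

Lemma 4.3 yields $2\mathcal R\ge c\,\theta^2b_p^2\asymp\Gamma^{-1}\log^2\Gamma$.

### 4.5. Minimax Mean Squared Error

Together with Theorem 3.1, the preceding bounds give our main result.

**Theorem 4.1.** *Let $l,s\ge1$, $d\ge s+2$ and $A\ge A_0(s,l)$. There are constants $c,C>0$, not depending on $d$, such that for all large $\Gamma$,*

$$c\,r_l(\Gamma)\le\inf_{\tilde\alpha}\sup_{\mathcal M_l^{s,d}(A)}\mathrm E(\tilde\alpha-\alpha)^2\le\inf_{\tilde\alpha}\sup_{\mathcal M_l(A)}\mathrm E(\tilde\alpha-\alpha)^2\le C\,r_l(\Gamma).$$

*The infima are over all one-stage procedures with budget $\Gamma$.*

**Remark 1.** The theorem concerns worst-case error, and the hardest portfolio varies with $\Gamma$. It does not exclude faster convergence for a fixed model, or for classes with smoother loss densities. The expansions of Hong et al. (2017) are of the fixed-model kind.

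## 5. Portfolios with Common Risk Factors

Groups often depend on each other through market-wide factors $Z$. Theorem 3.1 can then be applied conditionally on $Z$, and the results combined by multilevel Monte Carlo (Giles 2008).

**Proposition 5.1.** *Suppose that $Z$ can be simulated, and that for every $z$ the conditional model given $Z=z$ can be simulated and belongs to $\mathcal M_l(A)$. Then some one-stage procedure has MSE $O(r_l(\Gamma))$ if $l\le2$, and $O(r_l(\Gamma)\log^2\Gamma)$ if $l\ge3$.*

*Proof.* Let $\hat\alpha_n(z)$ be the estimator of Theorem 3.1 for the conditional model with budget $2^n$, and let $\hat\alpha_0=0$. Returning $1/2$ for small budgets and enlarging $C$, we may assume that its conditional MSE is at most $Cr_l(2^n)$ for all $n\ge1$. The difference $\hat\alpha_n(Z)-\hat\alpha_{n-1}(Z)$ then has second moment at most $Cr_l(2^n)$ and costs at most $2^{n+1}$.

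Average $R_n$ independent copies of this difference, and sum over $n\le N$. The MSE is at most

$$Cr_l(2^N)+C\sum_{n\le N}r_l(2^n)/R_n.$$

For $l\le2$, take $R_n=\lceil2^{0.9(N-n)}\rceil$. The cost is $O(2^N)$ and the MSE is $O(r_l(2^N))$. For $l\ge3$, take $R_n=2^{N-n}$. The cost is $O(N2^N)$ and the MSE is $O(Nr_l(2^N))$. Choosing the largest affordable $N$ completes the proof. ∎

A constant $Z$ is a special case, so for $A\ge A_0(1,l)$ the exponents $2/3$, $4/5$ and $1$ remain optimal. We do not claim that the additional logarithms are necessary.

The conditioning may be extensive. Suppose that three independent shocks can be singled out, independent of the other risk factors, so that no instrument depends on two of them. Let $Z$ contain all the other risk factors. Form one group for each shock, and add the remaining instruments to any of these groups. If the bounds of Assumption 1 hold conditionally, the MSE is $O(\Gamma^{-1}\log^4\Gamma)$, whatever the total dimension.

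## 6. Conclusions

We have determined the minimax MSE of one-stage estimation of a loss probability for independent groups with bounded loss densities and bounded conditional second moments. The rate improves with the second, third and fourth groups, and then stops improving. Bounds on $s$ derivatives of the pricing functions do not change it when each group has at least $s+2$ risk factors.

Our results count samples and do not address the constants or the arithmetic cost of the estimator. The minimax rates for $d\le s+1$, and for adaptive sampling of several groups, are not determined here.

## Appendix

### A.1. Proof of Lemma 2.1

If $N$ is Poisson with mean $\lambda$, then $\mathrm E\prod_{r\le N}F(Y_r)=\exp\{\lambda(\mathrm EF(Y)-1)\}$ for integrable $F$. Write $m=m_i(X^i)$ and $v=\mathrm E[(Y^i)^2\mid X^i]\le1$. Conditionally on $X^i$, this identity gives

$$\mathrm E[W(k)\mid X^i]=e^{\iota km},\qquad \mathrm E\big[W(k)\overline{W(k')}\mid X^i\big]=e^{\iota(k-k')m}\exp(kk'4^{-j}v).$$

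The first two claims follow because $|k|<2^j$. Expanding the last exponential,

$$\mathrm E\Big|\sum_kc_kW(k)\Big|^2=\sum_{n\ge0}\frac1{n!}\,\mathrm E\Big[v^n\Big|\sum_kc_k(k2^{-j})^ne^{\iota km}\Big|^2\Big].$$

The density bound and Parseval's identity show that each expectation on the right is at most $2\pi A'\sum_k|c_k|^2$. ∎

### A.2. Proof of Lemma 4.1

Let $F_{n,u}(t)=2^{-Dn}(u+t)$. The range of a child's function is contained in that of its parent's. For cube $u$ of generation $n$, choose a smooth cutoff $\eta_{n,u}$ with values in $[0,1]$. It equals one on the cube and is supported in the interior of the subcube from which the cube was shrunk. The margin between the two is at least $2^{-n-2}(n+1)^{-2}$, so its derivatives up to order $s$ can be bounded by $C(2^nn^2)^s$.

Put $h_0=t$ and

$$h_n=h_{n-1}+\sum_u\eta_{n,u}(x')\big\{F_{n,u}(t)-F_{n-1,\lfloor u/2^D\rfloor}(t)\big\}.$$

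By induction, $h_n=F_{n,u}$ on cube $u$. The summands have disjoint supports. Their derivatives up to order $s$ are at most $C2^{-Dn}(2^nn^2)^s=C2^{-n}n^{2s}$, which is summable in $n$.

For the density, let $1\le r\le n$. Consider the points $x'$ that lie in cube $u$ of generation $r-1$ but in none of its children. They have volume $(\lambda_{r-1}-\lambda_r)2^{-D(r-1)}$. At each of them, $h_n$ is a convex combination of $F_{r-1,u}$ and the function of one child. It is therefore affine in $t$, with slope at least $2^{-Dr}$ and values in the range of $F_{r-1,u}$.

These ranges have disjoint interiors for different $u$. So all such points, for a given $r$, contribute at most $2^D(\lambda_{r-1}-\lambda_r)$ to the density. The sum over $r$ is at most $2^D$, and the cubes of generation $n$ contribute at most 1. ∎

### A.3. Proof of Lemma 4.2

The derivatives of $\eta_Q$ and $\psi_Q$ up to order $s$ are at most $C2^{sDp}=C/\beta$. In (6), they multiply affine functions of $t$ whose values and slopes are at most $\beta$ in absolute value. With Lemma 4.1, this bounds the $m_i$, their derivatives, and the conditional second moments.

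Points outside the cells contribute at most $2^D+1$ to the density of $\bar h_i(X^i)$. For the cells, fix a plateau $u$ and a relative position of $x'$ within its cell. Let $\eta$ and $\psi$ denote the values of the cutoffs at this position. Then

$$\bar h_i=\beta u+\eta bv_Q+\kappa t+b\sigma_Q\psi,\qquad\kappa=(1-\eta)\beta+\eta b\ge b.$$

A cell with label $v$ can attain a given value $y$ only if $y-\beta u-\eta bv\in[-b,\kappa+b]$. If $\eta\ge1/2$, at most $7\kappa/b$ labels satisfy this condition. If $\eta<1/2$, the total number of labels is $L\le2\kappa/b$. By balance, at most $14\kappa H/\beta$ cells can attain $y$ in either case.

Each cell has volume at most $\beta/H$, and the conditional density given $x'$ is at most $1/\kappa$. Averaging over the relative position, the cells of the plateau contribute at most 14 to the density. Their values lie in $[\beta(u-1),\beta(u+2)]$, so at almost every $y$ at most three plateaus contribute. The density is therefore at most $2^D+43$. ∎

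### A.4. Proof of Lemma 4.3

Let $U$ be uniform on $[0,1]$, and let $\Psi$ be the value of $\psi$ at an independent uniform point of $[0,1]^D$. Define the signed measure

$$\nu=\tfrac12\mathrm{Law}(U)-\tfrac14\mathrm{Law}(U+\Psi)-\tfrac14\mathrm{Law}(U-\Psi).$$

It has total mass zero and support in $[-1,2]$. Its second moment is $-\frac12\mathrm E\Psi^2\ne0$, so $\nu\ne0$. Taking Fourier transforms shows that the convolution power $\nu^{*l}$ is also nonzero. Hence $G(y)=\nu^{*l}([y,\infty))$ vanishes outside $[-l,2l]$ but not identically. Fix $y^*$ with $G(y^*)\ne0$.

A sign affects $\bar h_i$ only where $\psi_Q>0$, and there $\bar h_i/b=z_Q+t+\sigma_Q\psi_Q$. Given $\mu_i$, the law of $\bar h_i(X^i)/b$ averaged over labels and signs is therefore

$$\pi_0+\frac{\lambda_{Dp}}B\sum_z\mu_i(z)\,\nu(\cdot-z),$$

where $\pi_0$ does not depend on $\mu_i$.

The groups are independent given $\mu_1,\dots,\mu_l$. So the conditional mean of $\alpha$ is the mass that the convolution of these $l$ laws gives to $[z_0+y^*,\infty)$. Expand the convolution. Only the term containing every $\mu_i$ has different means under the two priors. Since $q>3l$ and $z_0<B$,

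$$\begin{aligned}\mathrm E_1\alpha-\mathrm E_0\alpha&=\Big(\frac{\lambda_{Dp}}B\Big)^l\sum_{z_1,\dots,z_l}\mathrm E_1\Big[\prod_i\mu_i(z_i)\Big]\,G\Big(y^*+z_0-\sum_iz_i\Big)\\&=\Big(\frac{\lambda_{Dp}}B\Big)^l\rho\,G(y^*)\binom{z_0+l-1}{l-1}.\end{aligned}$$

Because $z_0\ge B/2$ and $\lambda_{Dp}\ge2^{-D}$, this has absolute value at least $2c_0\rho b$ for some $c_0>0$.

Let $\alpha^\circ$ be the value of $\alpha$ when all the signs are replaced by zero. It is a function of the labels and has the same mean under both priors. Put $\delta=\alpha-\alpha^\circ$. The signs change the total loss by at most $lb$. For balanced labels, Lemma 4.2 thus shows that $\delta$ lies in

$$\mathcal I=[-1,1]\cap[-2lA_0b,\,2lA_0b].$$

By the Chernoff bound and a union bound, the labels are unbalanced with probability at most $\epsilon$.

Let $\tilde\alpha$ be the procedure's output, and let $\tilde\delta$ be the projection of $\tilde\alpha-\alpha^\circ$ onto $\mathcal I$. For balanced labels, $|\tilde\delta-\delta|\le|\tilde\alpha-\alpha|$, and in all cases $|\tilde\delta-\delta|\le2$. So $\mathrm E|\tilde\delta-\delta|\le\sqrt{\mathcal R}+2\epsilon$ under either prior. Also, $\tilde\delta$ is a function of the data with values in $\mathcal I$. Therefore

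$$2c_0\rho b\le|\mathrm E_1\delta-\mathrm E_0\delta|\le2\big(\sqrt{\mathcal R}+2\epsilon\big)+4lA_0b\,\mathrm{TV}(P_0,P_1).\qquad∎$$

### A.5. Proof of Lemma 4.4

From each inner sample, subtract the value that the pricing function would have if all signs were zero. This value is determined by the labels and $z_0$. Outside the cells, only noise remains. In cell $Q$, the residuals are $b\sigma_Q\psi_Q(x_r')$ plus standard normal noise. Put $\omega^2=b^2\sum_r\psi_Q(x'_r)^2\le N_Qb^2$.

The likelihood ratio of a uniform sign $\pm1$ against the sign $0$ is $\Lambda=e^{-\omega^2/2}\cosh(\omega\xi)$, where $\xi$ is a statistic that is standard normal under the sign $0$. Given the label, the residuals therefore have density

$$\frac{1+\mu_i(z_Q)}2+\frac{1-\mu_i(z_Q)}2\Lambda=\frac{1+\Lambda}2\big(1+\mu_i(z_Q)\Delta_Q\big),\qquad\Delta_Q=\frac{1-\Lambda}{1+\Lambda},$$

relative to pure noise. This gives the product formula, the independence, $|\Delta_Q|\le1$ and $\mathrm E_*\Delta_Q=0$. With expectations taken under pure noise,

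$$w_Q=\frac12\mathrm E\frac{(1-\Lambda)^2}{1+\Lambda}\le\frac12\mathrm E(1-\Lambda)^2=\frac{\cosh(\omega^2)-1}2.$$

The right-hand side is at most $\omega^4$ when $\omega\le1$, and $w_Q\le1$ always. This proves (7). ∎

### A.6. Proof of Lemma 4.5

(a) For each $a$, any $l-1$ of the phases are independent and uniform. Given the frequencies, any proper subfamily of the $\mu_i$ is thus independent and centered. This verifies the condition on proper subsets.

Write $\zeta_i=\cos(2\pi k_az_i/L+\varphi_{a,i})$ for a fixed $a$. Products of the $\zeta_i$ over nonempty proper subsets have mean zero. Averaging first over the phases and then over $k_a$,

$$\mathrm E\prod_{i=1}^l\zeta_i=2^{1-l}\,\mathrm E\cos\Big(\frac{2\pi k_a}L\sum_iz_i\Big)=2^{1-l}E,\qquad E:=1\Big\{\sum_iz_i\equiv0\ (\mathrm{mod}\ L)\Big\}.$$

For $K=\theta=1$, we have $\mu_i(z_i)=\zeta_i/4$, and the first claim follows.

For $l=3$, write each imaginary part in (8) as the difference of the product and its conjugate, divided by $2\iota$. Independence over $a$ gives

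$$\mathrm E\prod_{i=1}^3\mu_i(z_i)=\frac1{(8\iota)^3}\sum_{e_1,e_2,e_3=\pm1}e_1e_2e_3\Big(1-\iota e_1e_2e_3\frac{\theta^3E}4\Big)^K=\frac E{64}\,\mathrm{Im}\Big(1+\frac{\iota\theta^3}4\Big)^K.$$

(b) We insert the factors of (8) one at a time. With no factors, the law of the data is $P_0$, and with all of them it is $P_1$. It suffices to show that each insertion changes the law by at most $L^{-1/5}$ in total variation. By convexity, we may fix all the phases and the previously inserted frequencies.

Let $\Pi_i$ be the product of the previous factors. Put $\mu_i^-=\frac14\mathrm{Im}\,\Pi_i$ and $f_i=\frac14\mathrm{Re}\,\Pi_i$, both of absolute value at most $1/2$. Inserting a factor with frequency $k$ replaces $\mu_i^-$ by $\mu_i^-+\theta f_i\zeta_{k,i}$, where $\zeta_{k,i}(v)=\cos(2\pi kv/L+\varphi_{a,i})$. All these functions depend on a bin only through its label.

Let $k$ and $k'$ be independent uniform frequencies. By Lemma 4.4, the chi-square divergence of the new law from the old one satisfies

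$$1+\chi^2=\mathrm E_{k,k'}\prod_i\prod_{Q\text{ in group }i}\Big(1+\theta^2\,\mathrm E_*\frac{(f_i^2\zeta_{k,i}\zeta_{k',i})(v_Q)\,\Delta_Q^2}{1+\mu_i^-(v_Q)\Delta_Q}\Big).$$

The terms linear in $\theta$ vanish because $\Delta_Q$ is centered and independent of $v_Q$. Each factor is the expectation of a nonnegative quantity, so $1+y\le e^y$ gives $1+\chi^2\le\mathrm E_{k,k'}e^{\Xi}$, where

$$\Xi=\theta^2\sum_i\frac1L\sum_{v=0}^{L-1}\zeta_{k,i}(v)\zeta_{k',i}(v)V_i(v),\qquad V_i(v)=f_i(v)^2\sum_{Q\text{ in group }i}\mathrm E_*\frac{\Delta_Q^2}{1+\mu_i^-(v)\Delta_Q}.$$

The function $V_i$ lies between zero and the sum of the $w_Q$ in group $i$. Hence $|\Xi|\le\theta^2I$.

For fixed $k'$, the average over $v$ is the real part of a unit multiple of the $k$th discrete Fourier coefficient of $\zeta_{k',i}V_i$. Parseval's identity on $\mathbb Z_L$ and the Cauchy–Schwarz inequality give $\mathrm E_k|\Xi|\le\theta^2IL^{-1/2}$. Since $e^\Xi-1\le|\Xi|e^{|\Xi|}$,

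$$\chi^2\le\theta^2I\,e^{\theta^2I}L^{-1/2}\le e^{2\theta^2I}L^{-1/2}\le L^{-2/5}.$$

The total variation distance is therefore at most $L^{-1/5}$. ∎

## References

Beskos A, Papaspiliopoulos O, Roberts GO, Fearnhead P (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Roy. Statist. Soc. Ser. B* 68(3):333–382.

Bhanot G, Kennedy AD (1985) Bosonic lattice gauge theory with noise. *Phys. Lett. B* 157(1):70–76.

Broadie M, Du Y, Moallemi CC (2011) Efficient risk estimation via nested sequential simulation. *Management Sci.* 57(6):1172–1194.

DeVore RA, Lorentz GG (1993) *Constructive Approximation* (Springer, Berlin).

Diakonikolas I, Kane DM, Stewart A (2016) Optimal learning via the Fourier transform for sums of independent integer random variables. *Proc. Conf. Learning Theory*. arXiv:1505.00662.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3):607–617.

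Giles MB, Haji-Ali A-L (2019a) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7(2):497–525.

Giles MB, Haji-Ali A-L (2019b) Sub-sampling and other considerations for efficient risk estimation in large portfolios. arXiv:1912.05484.

Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Sci.* 56(10):1833–1848.

Hong LJ, Juneja S, Liu G (2017) Kernel smoothing for nested estimation with application to portfolio risk measurement. *Oper. Res.* 65(3):657–673.

Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York).

Kuntz J, Crucinio FR, Johansen AM (2022) Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statist. Comput.* 32. arXiv:2102.11575.

Lemaire V, Pagès G (2017) Multilevel Richardson–Romberg extrapolation. *Bernoulli* 23(4A):2643–2692.

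Liu R, Ding L, Wang W, Zou L (2023) Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756.

Nemirovsky AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York).

Nguyen SP (2027) Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Wang W, Wang Y, Zhang X (2024) Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Sci.* 70(12).

Wang Y, Baharav T, Han Y, Jiao J, Tse D (2022) Beyond the best: Distribution functional estimation in infinite-armed bandits. *Adv. Neural Inform. Processing Systems* 35.

Whitney H (1935) A function not constant on a connected set of critical points. *Duke Math. J.* 1(4):514–517.

Zhang K, Feng BM, Liu G, Wang S (2022) Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929.

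Zygmund A (1959) *Trigonometric Series*, 2nd ed. (Cambridge University Press, Cambridge, UK).
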